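# The Convergence Time for Unit-Transfer Quantized Consensus, within a Logarithmic Factor on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantized consensus algorithm of Kashyap, Başar and Srikant in which an activated link moves one unit from the larger value to the smaller one. For every fixed connected network of $N$ nodes with Poisson link activations, and every initial range $K\ge2$, we determine the worst-case expected convergence time within a factor $O(\log N)$. It is the meeting time of two tokens plus a new parameter $\tau(K)$, the time constant of an electric network whose wires have a current limit. This parameter can exceed the hitting time, the relaxation time and the cut bound by a power of $N$. The main step estimates the expected decrease of the quadratic Lyapunov function, for every input and every time, up to universal constant factors and an additive $O(N)$. We also show that the range falls to 2 in expected time $O(\tau(K)\log^2N)$. When $K\gg N\log^2N$, the worst-case time is asymptotic to $K$ divided by the sparsest cut, which is optimal among all algorithms that move one unit per activation.

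## I. Introduction

Quantized consensus describes distributed averaging when nodes store integers and links have limited capacity [1]. It is also a basic model of load balancing with indivisible jobs. A designer needs to know how the running time depends on the network and on the number of quantization levels. For real-valued gossip, the spectral gap answers the corresponding question up to a logarithmic factor [2]. This paper gives such an answer for the quantized algorithm.

Kashyap et al. [1] analyzed the complete graph and the line. For arbitrary graphs, Zhu and Martínez [3] proved a bound of $O(N^5)$ clock ticks. Shang, Cuff, Hui and Kulkarni [4] lowered it to $O(N^3\log N)$ by bounding the meeting time $M$ of two tokens through effective resistances. Other activation rates and time-varying graphs are treated in [5], [6]. These bounds regard the initial range $K$ as a constant. The argument of [6] removes one unit of range at a time and gives $O(KM\log N)$, the best general bound known to us. The corresponding lower bound is only $M$.

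Related processes appear in load balancing. Ghosh et al. [7] showed that a different single-token rule reaches range $O(d^2\log N/\alpha)$ in $O(K/\alpha)$ rounds, where $d$ is the maximum degree and $\alpha$ the edge expansion. Berenbrink et al. [8] give conductance bounds for a one-sided version of our rule. When a link can carry any number of tokens at once, a constant range [9], and indeed range 3 [10], is reached within the spectral bound for real-valued averaging. Those two results use the fact that the expected load evolves linearly, which fails for unit transfers.

We keep the electrical viewpoint of [4], but give every wire a current limit. The contributions are the following.

- For every input and time, one circuit equation gives the expected decrease of the Lyapunov function, up to constant factors and an additive $O(N)$.
- For every network and every $K\ge 2$, the worst-case expected convergence time is $\tau(K)+M$ within a factor $O(\log N)$. An example shows that resistances, spectral gap and cut bound together can underestimate it polynomially.
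- At the cost of one more logarithm, the term $M$ disappears if range 2 is acceptable or if the mean is bounded away from the integers.
- For $K\gg N\log^2N$, the algorithm is worst-case optimal among unit-transfer algorithms, including the leading constant.

Several ingredients are borrowed. Nonlinear resistor networks are classical [13], and saturating ones are used for maximum flow in [14]. Comparing an evolution with its resolvent is standard for monotone operators [15]. Our energy argument is in the spirit of the $H^{-1}$ method for hydrodynamic limits [16] and uses Foster's theorem [17]. Truncated quadratic potentials also appear in [8], and spectral bounds under a voting margin appear in [11], [12]. The main new device is to route the random fluctuations through an electric network with fuses (Lemma 4).

Section II states the problem. Section III gives the theorems and their proofs. Section IV treats particular networks, and Section V concludes.

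## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $N\ge2$ nodes. Each edge $e=(i,j)$ is activated by an independent Poisson process of rate $w_e=w_{ij}=w_{ji}>0$. We set $w_{ij}=0$ for non-adjacent nodes. The rates are arbitrary.

In the model of [4], each node calls a uniform member of its neighbor set $\mathcal N_i$ at rate 1, so
$$w_{ij}=\frac1{|\mathcal N_i|}+\frac1{|\mathcal N_j|}.\tag{1}$$
In that model, multiplying our expected times by $N$ gives expected numbers of clock ticks.

### A. Quantized Consensus

Node $i$ holds an integer $Q_i(t)$. When an edge with values $p<q$ is activated, they become $p+1$ and $q-1$, respectively. Equal values do not change. If $q-p\le1$, the update is a swap. Otherwise it is called *non-trivial*.

For $x\in\mathbb R^N$ with mean $\bar x$, define the range and the Lyapunov function
$$\operatorname{ran}(x)=\max_ix_i-\min_ix_i,\qquad L(x)=\sum_i(x_i-\bar x)^2 .$$

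**Definition 1 (Convergence Time).** The algorithm has converged when $\operatorname{ran}(Q(t))\le1$. Let $T(K)$ be the largest expected convergence time over integer inputs of range at most $K$. Define $T_2(K)$ likewise for the time to reach range at most 2.

*Remark 1:* The mean $\bar Q$ is conserved. The maximum, the range, $L(Q)$ and each sum $\sum_i(Q_i-\theta)_+^2$ never increase. The rule commutes with integer shifts and with $Q\mapsto-Q$.

**Definition 2 (Meeting Time).** Place tokens at nodes $i\ne j$, and let a token cross any activated edge incident to it. Let $M(i,j)$ be the expected time until an edge joining the two tokens is activated, and let $M=\max_{i\neq j}M(i,j)$.

### B. Current-Limited Electric Network

Put $\operatorname{sat}(a)=\max(-1,\min(a,1))$. Under node voltages $z$, let wire $(i,j)$ carry the current $w_{ij}\operatorname{sat}(z_i-z_j)$. The dissipated power is
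$$P(z)=\sum_{(i,j)\in\mathcal E}w_{ij}\,\psi(z_i-z_j),\qquad \psi(a)=\min(|a|,a^2).$$

**Definition 3 (Time Constant).**
$$\tau(K)=\sup\{L(x)/P(x):\ x\in\mathbb R^N,\ 0<\operatorname{ran}(x)\le K\}.$$

Now connect each node $i$, through an ordinary resistor of resistance $t>0$, to a source at voltage $x_i$. The node voltages solve
$$\frac{x_i-z_i}{t}=\sum_jw_{ij}\operatorname{sat}(z_i-z_j).\tag{2}$$
The solution is unique by Lemma 2 below. Define $\Delta_t(x)=L(x)-L(z)$.

Finally, let $\lambda$ be the smallest positive eigenvalue of the Laplacian with weights $w$. Writing $w(\partial S)$ for the total rate of the edges leaving $S$, define the sparsest cut
$$\phi=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{N\,w(\partial S)}{|S|(N-|S|)} .$$

## III. Convergence Time Analysis

The following theorems hold for every network of Section II. The letters $c,C$ denote positive universal constants, which may change from line to line.

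**Theorem 1.** *For every integer input $x$ and every $t>0$,*
$$\frac{\Delta_t(x)-4N}{26}\ \le\ L(x)-\mathbb EL(Q(t))\ \le\ 2\Delta_t(x).$$

**Theorem 2.** *For every $K\ge2$,*
$$c\,\big(\tau(K)+M\big)\ \le\ T(K)\ \le\ C\,\big(\tau(K)+M\big)\log N .$$

**Theorem 3.** *For every $K\ge2$,*
$$T_2(K)\le C\big(\tau(K)+\lambda^{-1}\log N\big)\log N\le C\tau(K)\log^2N .$$
*If an input of range at most $K$ has mean at distance at least $\gamma>0$ from every integer, its expected convergence time is at most $C(\tau(K)+\gamma^{-2}\lambda^{-1}\log N)\log N$.*

**Theorem 4.** *For every integer $K\ge2$ and $0<\varepsilon\le1$,*
$$\frac{K-1}{\phi}\ \le\ T(K)\ \le\ \frac{(1+\varepsilon)K+C\varepsilon^{-2}N\log^2N}{\phi}.$$
*The lower bound holds for every algorithm that moves at most one unit across each activated edge, even if it knows the network and the entire past.*

### A. Definition and Notation

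Orient the edges arbitrarily. For $e=(i,j)$, put $b_e=\mathbf 1_i-\mathbf 1_j$ and $\nabla_ex=x_i-x_j$. For functions $F,F'$ on edges, put
$$\langle F,F'\rangle_w=\sum_ew_eF_eF'_e,\qquad \nabla^*F=\sum_ew_eF_eb_e .$$
Then $\langle\nabla^*F,x\rangle=\langle F,\nabla x\rangle_w$. Inner products and norms without a subscript are Euclidean.

The Laplacian is $\Lambda=\sum_ew_eb_eb_e^{\top}$, with pseudoinverse $\Lambda^+$. Let $R_{ij}$ be the ordinary effective resistance, and let $R=\max R_{ij}$. Activating $e$ changes $Q$ by $-\operatorname{sat}(\nabla_eQ)\,b_e$, and (2) reads $x-z=t\nabla^*\operatorname{sat}(\nabla z)$.

The *drift* of a function of the state is its expected instantaneous rate of change. We use three elementary facts.

- **(F1)** Suppose that $V\ge0$ has drift at most $-V/a$, and that $V\ge v>0$ until some goal is reached. Then the goal is missed up to time $t$ with probability at most $e^{-t/a}V(0)/v$. Its expected time is therefore at most $a(1+\ln_+(V(0)/v))$.
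- **(F2)** If a goal is reached within time $t$ with probability at least $1/2$ from every reachable state, its expected time is at most $2t$.
- **(F3)** If $f$ is supported on at most $N/2$ nodes, then $L(f)\ge\|f\|^2/2$, by Cauchy–Schwarz.

**Lemma 1.** *The supremum defining $\tau(K)$ is attained and is nondecreasing in $K$. Moreover $\tau(1)=1/\lambda$, and for $K\ge1$,*
$$\frac K\phi\le\tau(K)\le\min\Big\{\frac K\lambda,\ \frac{K+N}\phi\Big\}.$$

*Proof.* Monotonicity is clear. Scaling $x$ up does not decrease $L(x)/P(x)$, so we may restrict to the compact set where $\min x=0$ and $\max x=K$. For $|a|\le K$ we have $\psi(a)\ge a^2/K$, with equality when $K=1$. This gives both claims about $\lambda$. The choice $x=K\mathbf 1_S$ gives $\tau(K)\ge K/\phi$.

For the last bound, let $S_k$ consist of the $k$ nodes with the largest values, and write
$$x=\min x+\sum_{k=1}^{N-1}d_k\mathbf 1_{S_k},\qquad d_k\ge0.\tag{3}$$
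Since $\psi(a)/a$ is nondecreasing for $a>0$, the function $\psi$ is superadditive on $[0,\infty)$. Hence
$$P(x)\ge\sum_k\psi(d_k)w(\partial S_k)\ge\phi\sum_k\psi(d_k)L(\mathbf 1_{S_k}).$$
Now $\sqrt L$ is a seminorm and $d^2=\psi(d)\max(d,1)$. Cauchy–Schwarz gives
$$L(x)\le\Big(\sum_kd_k\sqrt{L(\mathbf 1_{S_k})}\Big)^2\le\sum_k\max(d_k,1)\cdot\frac{P(x)}\phi\le\frac{K+N}{\phi}P(x).\qquad\square$$

**Lemma 2.** *Equation (2) has a unique solution $z$, and*
$$\Delta_t(x)=\|x\|^2-\|z\|^2=\|x-z\|^2+2tP(z).\tag{4}$$
*If $\operatorname{ran}(x)\le K$ and $t=\tau(K)$, then $\Delta_t(x)\ge\frac23L(x)$.*

*Proof.* Equation (2) is the optimality condition for the strictly convex, coercive function
$$\tfrac12\|x-z\|^2+t\sum_ew_e\int_0^{\nabla_ez}\operatorname{sat}(a)\,da .$$
Summing (2) gives $\bar z=\bar x$, and pairing it with $z$ gives $\langle x-z,z\rangle=tP(z)$. This proves (4).

At a node where $z$ is largest, (2) gives $z_i\le x_i$. The reverse holds where $z$ is smallest, so $\operatorname{ran}(z)\le K$. For $t=\tau(K)$ we get $L(z)\le tP(z)\le\Delta_t(x)/2$, and hence $L(x)\le\frac32\Delta_t(x)$. $\square$

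### B. Meeting Time on a Weighted Graph

In the *swap process*, every activation of $e$ applies the transposition $\pi_e$ of its endpoints. On ordered pairs $i\ne j$, define
$$(\mathcal Ah)(i,j)=\sum_{e\ne\{i,j\}}w_e\big[h(\pi_ei,\pi_ej)-h(i,j)\big]-w_{ij}h(i,j).$$
This symmetric matrix generates the motion of two tokens stopped at their meeting. Therefore
$$\mathcal AM(\cdot,\cdot)=-1.\tag{5}$$

Let $A,B$ be disjoint sets carried by the swap process. A swap on $e$ replaces a vector $a$ by $a-(\nabla_ea)b_e$. Expanding the product and using $\Lambda\Lambda^+=I-\mathbf 1\mathbf 1^\top/N$, we find that the drift of $\mathbf 1_A^\top\Lambda^+\mathbf 1_B$ is
$$\frac{2|A||B|}N-\sum_{i\in A,\,j\in B}w_{ij}R_{ij}.\tag{6}$$

The middle inequality below is a version, for general rates, of the meeting time bound in [4].

**Lemma 3.** $1/\lambda\le M\le\frac32NR\le3N(1+\ln N)/\phi$.

*Proof.* The matrix $(-\mathcal A)^{-1}$ is nonnegative with row sums $M(i,j)$, so every eigenvalue of the positive definite matrix $-\mathcal A$ is at least $1/M$. Take $v\neq0$ with $\Lambda v=\lambda v$, and put $h(i,j)=v_i-v_j$. Then $-\mathcal Ah(i,j)=(\lambda-w_{ij})h(i,j)$. The Rayleigh quotient of $h$ is at most $\lambda$, which proves the first inequality.

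The vector $\Lambda^+(\mathbf 1_j-\mathbf 1_k)$ has mean zero and range $R_{jk}$. Hence any two entries of $\Lambda^+$ differ by at most $2R$. Apply (6) to two single tokens and integrate up to their meeting. The expected integral of the meeting rate is 1, so $2M(i,j)/N-R\le2R$.

For the third inequality, (3) and Cauchy–Schwarz give
$$\operatorname{ran}(x)^2\le\sum_kd_k^2w(\partial S_k)\cdot\sum_k\frac1{w(\partial S_k)}\le x^\top\Lambda x\sum_{k=1}^{N-1}\frac N{\phi\,k(N-k)}.$$
Since $R=\max_x\operatorname{ran}(x)^2/x^\top\Lambda x$, we obtain $R\le2(1+\ln N)/\phi$. $\square$

### C. The Decrease of the Lyapunov Function

We prove the lower bound of Theorem 1 in a truncated form, which will later control the maximum.

**Lemma 4.** *Fix an integer input, an integer $\theta$ and $t>0$. Put*
$$g(s)=(Q(s)-\theta)_+,\qquad U(s)=\{i:Q_i(s)\ge\theta\},\qquad\nu=\frac1t\,\mathbb E\int_0^t|U(s)|\,ds .$$
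*Then*
$$D:=\|g(0)\|^2-\mathbb E\|g(t)\|^2\ \ge\ \frac{\Delta_t(g(0))-4\nu}{26}.$$

The proof follows the flow that must still be shipped to reach the voltages of (2). Unless $\|g\|^2$ falls, the energy of this flow would become negative. The argument needs a bound on the flow through every edge, and the fuses supply it.

*Proof.* *Step 1: one activation.* Put $\sigma_e=\operatorname{sat}(\nabla_eg)$ if both ends of $e$ lie in $U$, and $\sigma_e=0$ otherwise. Put $r_e=\nabla_eg-\sigma_e$. When $e$ is activated, there are three cases.

- If both ends lie in $U$, then $g$ becomes $g-\sigma_eb_e$, and $\|g\|^2$ falls by $2|r_e|$.
- If only the end $i$ lies in $U$, then only $g_i$ can change. It becomes $(g_i-1)_+$, and $\|g\|^2$ falls by at least $g_i=|r_e|$.
- Otherwise $g$ is unchanged and $r_e=0$.

Let $\Pi_e$ count the activations of $e$, and put $d\widetilde\Pi_e=d\Pi_e-w_e\,ds$. Integrands are evaluated just before jumps. The three cases give
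$$\mathbb E\int_0^t\sum_ew_e|r_e|\,ds\le D,\qquad h(s):=g(0)-\sum_e\int_0^s\sigma_eb_e\,d\Pi_e\ \ge\ g(s),\tag{7}$$
where the second inequality is coordinatewise.

*Step 2: routing the fluctuations.* For a set $O$ of *intact* edges, put
$$G_O=\Big(\sum_{e\in O}w_eb_eb_e^\top+I/t\Big)^{-1}.$$
Its operator norm is at most $t$, so $|b_e^\top G_Ob_f|\le2t$ for all edges $e,f$. For $v=G_Ob_f$ we have
$$b_f=\nabla^*(\mathbf 1_O\nabla v)+v/t,\qquad\|\mathbf 1_O\nabla v\|_w^2+t\|v/t\|^2=b_f^\top G_Ob_f.\tag{8}$$
Define an edge process and a node process by
$$Y(s)=\sum_f\int_0^s\sigma_f\,\mathbf 1_O\nabla G_Ob_f\,d\widetilde\Pi_f,\qquad\rho(s)=\frac1t\sum_f\int_0^s\sigma_f\,G_Ob_f\,d\widetilde\Pi_f .$$
Initially $O=\mathcal E$. An edge $e$ is *blown*, and leaves $O$ permanently, as soon as $|Y_e|\ge2t$. This affects only $Y$ and $\rho$, not the algorithm.

The construction is well defined, because $Y$ is linear in time between activations and the finitely many blowings. Both processes are square-integrable martingales with mean zero. A blown coordinate of $Y$ stays constant, and jumps have size at most $2t$. Thus $|Y_e|\le4t$ always.

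By (8) and the martingale isometry,
$$Z:=\mathbb E\|Y(t)\|_w^2+t\,\mathbb E\|\rho(t)\|^2=\mathbb E\int_0^t\sum_fw_f\sigma_f^2\,b_f^\top G_Ob_f\,ds .$$
We split the last sum into intact and blown edges. Let $\Lambda'$ be the Laplacian of the intact edges inside $U$. Then $0\preceq\Lambda'\preceq G_O^{-1}$, so the intact edges contribute at most
$$\operatorname{tr}(G_O\Lambda')\le\operatorname{rank}\Lambda'\le|U| .$$
This is Foster's bound. The edges blown by time $t$ have total rate at most $\|Y(t)\|_w^2/(2t)^2$, and each has $b_f^\top G_Ob_f\le2t$. Hence $Z\le t\nu+Z/2$, that is,
$$Z\le2t\nu.\tag{9}$$

*Step 3: the remaining flow.* Let $z$ solve (2) for $x=g(0)$, and write $\Delta=\Delta_t(g(0))$. For $s\le t$, define
$$F(s)=t\operatorname{sat}(\nabla z)-\int_0^s\sigma(u)\,du-Y(s).$$
Then $|F_e(s)|\le6t$. By (4), $\|F(0)\|_w^2\le t^2P(z)\le t\Delta/2$. By (2), (7) and (8),
$$\nabla^*F=h-z+\rho .$$
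Since $\sigma=\nabla g-r$ and $h\ge g\ge0$,
$$\begin{aligned}2\langle F,\sigma\rangle_w&\ge2\langle g-z+\rho,\,g\rangle-12t\sum_ew_e|r_e|\\&\ge\|g\|^2-\|z\|^2-\|\rho\|^2+2\langle\rho,z\rangle-12t\sum_ew_e|r_e| .\end{aligned}$$
The second line drops the term $\|g-z+\rho\|^2$.

For $s\le t$ we have $\mathbb E\|g(s)\|^2-\|z\|^2\ge\Delta-D$. Also $\mathbb E\rho(s)=0$ and $\mathbb E\|\rho(s)\|^2\le\mathbb E\|\rho(t)\|^2$. Itô's formula and (7) now give
$$\begin{aligned}0\le\mathbb E\|F(t)\|_w^2&=\|F(0)\|_w^2-2\,\mathbb E\int_0^t\langle F,\sigma\rangle_w\,ds+\mathbb E\|Y(t)\|_w^2\\&\le\tfrac12t\Delta-t(\Delta-D)+12tD+Z .\end{aligned}$$
With (9), this says $\Delta/2\le13D+2\nu$. $\square$

*Proof of Theorem 1.* Take $\theta=\min x$ in Lemma 4. Then $U=\mathcal V$ at all times and $D=L(x)-\mathbb EL(Q(t))$, which proves the lower bound.

For the upper bound, keep this $\theta$. Step 1 gives $D=2\int_0^t\sum_ew_e\mathbb E|r_e|\,ds$. Put $m=\mathbb EQ$ and $u=\mathbb E\sigma$. Then
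$$|u_e|\le1,\qquad \dot m=-\nabla^*u,\qquad \nabla m=u+\mathbb Er .$$
Let $D'=\|x\|^2-\|m(t)\|^2$, so that $D\le D'$ by Jensen's inequality. We have
$$D'=2\int_0^t\langle u+\mathbb Er,u\rangle_w\,ds\ge2\int_0^t\|u\|_w^2\,ds-D,$$
and hence $\int_0^t\|u\|_w^2\,ds\le D'$.

Note that $2|ab|\le2\psi(a)+b^2/2$ whenever $|b|\le1$. Thus, for any $y\in\mathbb R^N$,
$$\begin{aligned}D'&=2\langle x-y,x-m(t)\rangle-\|x-m(t)\|^2+2\int_0^t\langle\nabla y,u\rangle_w\,ds\\&\le\|x-y\|^2+2tP(y)+D'/2 .\end{aligned}$$
We conclude that
$$L(x)-\mathbb EL(Q(t))\le2\|x-y\|^2+4tP(y)\qquad\text{for all }y\in\mathbb R^N.\tag{10}$$
Take $y=z$ and use (4). $\square$

### D. Upper and Lower Bounds on Quantized Consensus

We first reduce the range to $O(\log N)$.

**Lemma 5.** *From any input of range at most $K$, the algorithm reaches a state with $L\le50N$ and range at most $C\log N$ in expected time at most $C\tau(K)\log N$.*

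*Proof.* Write $\tau=\tau(K)$. Theorem 1 and Lemma 2 give $\mathbb EL(Q(\tau))\le\frac{38}{39}L(Q(0))+\frac2{13}N$. Iterating,
$$\mathbb EL(Q(n\tau))\le(38/39)^nNK^2/4+6N.\tag{11}$$

Suppose $K>20N$. For some $n=O(\log N)$, the right side of (11) is at most $K^2/32$. Since $\operatorname{ran}^2\le2L$, the range is then at most $K/2$ with probability at least $3/4$. By (F2), this halving takes expected time $O(\tau(K)\log N)$. We repeat with $K/2,K/4,\dots$ while these exceed $20N$. By Lemma 1, their time constants sum to at most $4K/\phi\le4\tau(K)$.

Once the range is at most $20N$, (11) gives $\mathbb EL\le7N$ after $O(\log N)$ periods. By Markov's inequality and (F2), we reach $L\le50N$ within the claimed expected time.

From then on, at most $N/2$ nodes exceed $\bar Q+10$. Restart the clock, and for $j\ge0$ put
$$\theta_j=\lceil\bar Q\rceil+10+7j,\qquad a_j=\|(Q-\theta_j)_+\|^2\le50N .$$
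Apply Lemma 4 with $\theta=\theta_j$ and $t=\tau$. Lemma 2 and (F3) give $\Delta_\tau(g(0))\ge a_j(0)/3$. For $j=0$ we have $\nu\le N$. For $j\ge1$, each node of $U(s)$ contributes at least 49 to $a_{j-1}(s)\le a_{j-1}(0)$, so $\nu\le a_{j-1}(0)/49$.

Let $J=\lceil\log_2(100N)\rceil$ and $V=\sum_{j=0}^J2^ja_j$. Summing over $j$,
$$\mathbb EV(\tau)\le\Big(\frac{77}{78}+\frac4{637}\Big)V(0)+\frac{2N}{13}\le\frac{155}{156}V(0)+\frac{2N}{13}.$$
Since $V(0)=O(N^2)$, we have $\mathbb EV\le25N$ after $O(\log N)$ periods. At that time,
$$\Pr(\max Q>\theta_J)\le25N/2^J\le1/4 .$$
The same holds for $-Q$. So the range is at most $2(11+7J)$ with probability at least $1/2$, and (F2) applies. $\square$

The next two lemmas remove the remaining levels simultaneously. Each computes a drift under the swap process and then corrects it for non-trivial exchanges.

**Lemma 6.** $T(K)\le3M(K+2\ln N+1)$.

*Proof.* For integers $k$, put $\Phi(k)=(2^{|k|-1}-1)_+$ and $\Phi''(k)=\Phi(k+1)-2\Phi(k)+\Phi(k-1)$. We have $\Phi''(0)=0$, $\Phi''(\pm1)=1$, and $\Phi''(k)=2^{|k|-2}$ for $|k|\ge2$. It follows that
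$$|\Phi(k+1)-\Phi(k)|\le2\Phi''(k).\tag{12}$$
Define
$$V=\sum_{i<j}\Phi(Q_i-Q_j)\big(2M+M(i,j)\big).$$
By (5), its drift under the swap process is
$$\sum_{i<j}\Phi(Q_i-Q_j)\big(w_{ij}M(i,j)-1\big).\tag{13}$$

Consider an edge $(i,j)$ with values $(p,q)$, where $q\ge p+2$. A swap gives $(q,p)$, whereas the algorithm gives $(p+1,q-1)$. We compare $V$ after the algorithm's update with $V$ after the swap.

For a third node $k$ with value $y$, put
$$\alpha=\Phi(p+1-y)-\Phi(q-y),\qquad d=\sum_{l=p+1}^{q-1}\Phi''(l-y).$$
Then $\Phi(q-1-y)-\Phi(p-y)=-d-\alpha$, and $|\alpha|\le2d$ by (12). The pairs $\{i,k\}$ and $\{j,k\}$ therefore contribute
$$-d\big(2M+M(j,k)\big)+\alpha\big(M(i,k)-M(j,k)\big)\le0 .$$
Since $\Phi(q-p-2)\le\Phi(q-p)/2$, the pair $\{i,j\}$ contributes at most $-M\Phi(q-p)$. This occurs at rate $w_{ij}$ and cancels the positive term in (13).

The true drift is thus at most $-\sum_{i<j}\Phi(Q_i-Q_j)\le-V/(3M)$. Before convergence $V\ge2M$, and $V(0)\le2MN^22^K$. Apply (F1). $\square$

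**Lemma 7.** *Suppose the input has range at most $K$ and $L\le50N$. Let $m$ be an integer with $\gamma=m-\bar Q\in(0,2]$. Then $\max Q\le m$ is reached in expected time at most $C\gamma^{-2}\lambda^{-1}(K+\log N)\log N$.*

*Proof.* Shift so that $m=0$. For $k\ge1$, put $A_k=\{i:Q_i\ge k\}$ and $B_k=\{i:Q_i\le k-2\}$. At all times $\|Q\|^2\le54N$, so
$$\gamma N\le\sum_{i\in B_1}|Q_i|\le\sqrt{54N|B_1|}.$$
Thus $|B_k|\ge\delta N$ for all $k$, where $\delta=\gamma^2/54$.

Put $\Gamma=(1+\ln N)/\lambda$. In the formula $\Lambda^+=\int_0^\infty(e^{-s\Lambda}-\mathbf 1\mathbf 1^\top/N)\,ds$, each entry of the integrand is at least $-\min(1/N,e^{-\lambda s})$. Hence $H=\Lambda^++\Gamma\mathbf 1\mathbf 1^\top/N$ has nonnegative entries and row sums $\Gamma$. In particular, $R\le2\Gamma$. Define
$$W=\sum_{k\ge1}2^k|A_k|,\qquad X=\sum_{k\ge1}2^k\,\mathbf 1_{A_k}^\top H\mathbf 1_{B_k},\qquad V=40\Gamma W-X .$$
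Then $39\Gamma W\le V\le40\Gamma W$.

By (6), the drift of $V$ under the swap process is at most $-2\delta W$, plus a term for each edge $e$ whose values satisfy $q\ge p+2$. That term is zero if $q\le0$, and at most $4\Gamma2^qw_e$ if $q\ge1$. Now replace the swap on such an edge by the algorithm's update.

- If $q\le0$, neither endpoint lies in any $A_k$, and both end up in every $B_k$. So $V$ is no larger than after a swap.
- If $q\ge1$, then $W$ falls by at least $2^q-2^{p+1}\ge2^{q-1}$. Only the terms of $X$ with $k\le q+1$ can differ. Each loses at most two rows and two columns of $H$, so $X$ loses at most $4\Gamma2^{q+2}$. Hence $V$ is smaller than after a swap by at least $4\Gamma2^q$.

The true drift is therefore at most $-2\delta W\le-\delta V/(20\Gamma)$. We have $V\ge78\Gamma$ while $\max Q\ge1$, and $V(0)\le40\Gamma N2^{K+1}$. Apply (F1). $\square$

**Lemma 8.** *If $\tau(K)>512/\lambda$, then $T_2(K)\ge\tau(K)/80$.*

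*Proof.* Let $x$ attain $\tau=\tau(K)$, shifted so that 0 is a median. Then $L(x)\le\|x_+\|^2+\|x_-\|^2$, and superadditivity gives $P(x)\ge P(x_+)+P(x_-)$. So one of the two parts is a nonzero vector $f$, supported on at most $N/2$ nodes, with
$$0\le f\le K,\qquad P(f)\le\|f\|^2/\tau .$$
Put $u=\min(f,1)$. By (F3) and $\tau(1)=1/\lambda$,
$$\|u\|^2\le2P(u)/\lambda\le2P(f)/\lambda\le\|f\|^2/256 .$$

Use the input $Q(0)=\lfloor f\rfloor$. It satisfies $\|f-Q(0)\|\le\|u\|\le\|f\|/16$, so $L(Q(0))\ge\frac12(\frac{15}{16})^2\|f\|^2$. Its sum is at most $\langle f,u\rangle\le\|f\|^2/16$.

A nonnegative vector of range at most 2 has $L$ at most twice its sum. To reach range 2, $L$ must therefore fall by at least $\|f\|^2/4$. By (10) with $y=f$, its expected decrease by time $\tau/40$ is at most
$$\Big(\frac1{128}+\frac1{10}\Big)\|f\|^2\le\frac{\|f\|^2}8 .$$
By Markov's inequality, range 2 is reached by that time with probability at most $1/2$. $\square$

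*Proof of Theorem 2.* For the upper bound, apply Lemma 5, and then Lemma 6 with range $O(\log N)$.

For the lower bound, give node $i$ the value 0, node $j$ the value 2, and all other nodes the value 1. This input converges exactly when the two tokens meet, so $T(K)\ge M$. If $\tau(K)\le512/\lambda$, then $\tau(K)\le512M$ by Lemma 3. Otherwise Lemma 8 gives $T(K)\ge\tau(K)/80$. $\square$

*Proof of Theorem 3.* Apply Lemma 5. Then apply Lemma 7, with range $O(\log N)$, first to $Q$ and then to $-Q$. For the first claim, take $m$ to be one more than the integer nearest the mean, so that the gap is between $1/2$ and $3/2$. Use the same nearest integer, negated, for $-Q$. Also note that $1/\lambda\le\tau(K)$. For the second claim, take $m$ to be the mean rounded up. $\square$

### E. The Sharp Constant for Large Ranges

*Proof of Theorem 4.* Let $S$ attain $\phi$, and start from $K\mathbf 1_S$. The difference between the averages on $S$ and on its complement must fall from $K$ to at most 1. An activation across the cut changes this difference by at most $N/(|S|(N-|S|))$. Such activations have rate $w(\partial S)$, so Wald's identity gives the lower bound for any unit-transfer algorithm.

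For the upper bound, put $\eta=\varepsilon/8$, $\beta=\eta/N$ and $X_\pm=\sum_ie^{\pm\beta Q_i}$. An exchange between values $p<q$ lowers $X_+$ by
$$(e^\beta-1)(1-e^{-\beta})\sum_{p<k<q}e^{\beta k}.$$
Call an integer $k$ *vacant* if no node holds it. The edges whose values straddle a vacant $k$ form a cut. Their total rate is at least $\phi/N$ times the number of pairs $(i,j)$ with $Q_j<k<Q_i$. At most $N$ integers are not vacant, so for every pair,
$$\sum_{\substack{Q_j<k<Q_i\\k\text{ vacant}}}e^{\beta k}\ge\frac{(e^{\beta Q_i}-e^{\beta Q_j})_+}{e^\beta-1}-Ne^{\beta Q_i}.$$
Put $u_i^\pm=e^{\pm\beta Q_i}/X_\pm$. By convexity, $\frac1N\sum_j(u_i^+-u_j^+)_+\ge(u_i^+-1/N)_+$. Also, the drift of $\ln X_+$ is at most the drift of $X_+$ divided by $X_+$. Combining these facts, and using symmetry, the drift of $\ln X_\pm$ is at most
$$-\phi(1-e^{-\beta})\Big[\sum_i\Big(u_i^\pm-\frac1N\Big)_+-N(e^\beta-1)\Big].$$
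The two sums over $i$ add up to at least
$$\sum_i\max(u_i^+,u_i^-)-1=1-\sum_i\min(u_i^+,u_i^-)\ge1-\frac N{\sqrt{X_+X_-}} .$$
Hence, while $X_+X_-\ge(N/\eta)^2$, the drift of $\ln(X_+X_-)$ is at most
$$-\phi(1-e^{-\beta})\big[1-\eta-2N(e^\beta-1)\big]\le-\phi\beta(1-4\eta).$$

The quantity $\ln(X_+X_-)$ stays in $[2\ln N,\ 2\ln N+\beta K]$. By optional stopping, this phase has expected length at most
$$\frac K{\phi(1-4\eta)}\le\frac{(1+\varepsilon)K}\phi .$$
When it ends, the range is at most $(2N/\eta)\ln(N/\eta)$. By Theorem 2 and Lemmas 1 and 3, the remaining expected time is at most $C\varepsilon^{-2}N\log^2N/\phi$. $\square$

*Remark 2:* Theorem 4 gives $T(N^2)=(1+o(1))N^2/\phi$, uniformly over networks. Approximating the convergence time for general rates is therefore at least as hard as approximating uniform sparsest cut. The preprint [18] shows that the latter is NP-hard within every constant factor.

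## IV. Examples

Sections A–C use the rates (1). These sum to $N$, so summing (5) over all pairs gives $M\ge(N-1)/2$. They also satisfy $R\le3N$, by the proof of [4, Lemma 1].

### A. Star Networks and Expanders

Suppose $\lambda$ is bounded below by a positive constant, as for stars, complete graphs and regular expanders. Cutting off a node of smallest total rate gives $\phi\le4$, and in general $R\le2/\lambda$. Hence $\tau(K)=\Theta(K)$ and $M=\Theta(N)$. So $T(K)$ is $K+N$ within a factor $O(\log N)$, whereas the earlier bound is $O(KN\log N)$.

If the mean is bounded away from the integers, Theorem 3 gives $O((K+\log N)\log N)$. This agrees with the fast convergence that [4] observed on stars with values drawn uniformly from 1 to 100.

### B. Line Graph and Lollipop Graph

For the lollipop, let the clique and the path each have $\Theta(N)$ nodes. In both graphs every cut has rate at least $1/2$, and the middle edge of the path shows that $\phi=\Theta(1/N)$. A linear ramp along the path gives $1/\lambda=\Omega(N^2)$. Lemmas 1 and 3 yield
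$$\tau(K)=\Theta\big(N(K+N)\big),\qquad M=\Theta(N^2).$$
On these graphs, the bound of $O(N^3\log N)$ ticks therefore holds for all $K\le N$.

### C. A Network on Which the Classical Parameters Fail

These examples might suggest that $T(K)$ is always close to $K/\phi+1/\lambda+NR$. That is false.

For $n\ge2$, take $n^3$ layers of $n^2$ nodes each, and join consecutive layers completely. Add a hub. For each layer whose index is a multiple of $n^2$, join the hub to one node of that layer by a path of length two. Then $N=n^5+n+1$. Layer edges have rate $\Theta(n^{-2})$, and the edges of the $n$ short paths have rate $\Theta(1)$. Let $K=n^2$.

*Resistances.* A unit flow from one node, spread evenly over an adjacent layer, has energy $O(1)$. An even unit flow from one layer to the next has energy $O(n^{-2})$. Every layer is within $n^2$ steps of a layer attached to the hub, so $R=O(1)$. By Lemma 3, $1/\lambda\le M=O(N)$.

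*Cuts.* Send one unit between every pair of nodes by these even flows. Nodes outside the layers first travel to an attachment node. A layer edge then carries $O(N^2/n^4)=O(n^6)$, and every other edge carries $O(N)$. Each load is $O(n^8w_e)$, so $|S|(N-|S|)=O(n^8w(\partial S))$ for every $S$. Thus $\phi=\Omega(n^{-3})$ and $K/\phi=O(N)$.

*Time constant.* Put $x=l/n$ on layer $l$, and $x=0$ on the other nodes. Then $\operatorname{ran}(x)=K$ and $L(x)=\Theta(n^9)$. The layer edges dissipate $O(n^3)$, and the short paths dissipate $O(nK)=O(n^3)$. Hence $\tau(K)=\Omega(n^6)$, and Theorem 2 gives
$$T(K)=\Omega(N^{6/5}),\qquad\text{although}\qquad\frac K\phi+\frac1\lambda+M+NR=O(N).$$
The short paths make all resistances small, but they saturate. The layers have a large capacity, but the slope across them is too gentle to use it.

### D. The Logarithmic Factor

For general rates, the factor $\log N$ in Theorem 2 cannot be removed. Take a clique on $N/2$ nodes, where $4\mid N$, attach one leaf to each clique node, and give every edge rate 1. Each token enters and leaves the clique at rate 1, and two tokens in the clique meet at rate 1. So $M=O(1)$ and $\tau(2)\le2/\lambda=O(1)$.

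Give the clique nodes the value 1, half of the leaves the value 0, and the other leaves the value 2. Every leaf edge must be activated before convergence, so $T(2)=\Omega(\log N)$. In the other direction, Theorem 4 shows that the lower bound of Theorem 2 has the right order on every network once $K\ge N\log^2N$.

## V. Conclusions

On every fixed network with Poisson activations, the worst-case convergence time of unit-transfer quantized consensus is $\tau(K)+M$ within a factor $O(\log N)$. The time constant $\tau(K)$ equals the relaxation time at $K=1$ and is asymptotic to the cut bound $K/\phi$ for $K\gg N$. In between, it can be polynomially larger than both. We leave open whether the second logarithm in Theorem 3 is needed, and whether a similar description holds for time-varying networks.

## References

[1] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, pp. 1192–1203, 2007.

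[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, pp. 2508–2530, 2006.

[3] M. Zhu and S. Martínez, "On the convergence time of asynchronous distributed quantized averaging algorithms," *IEEE Trans. Autom. Control*, vol. 56, pp. 386–390, 2011.

[4] S. Shang, P. W. Cuff, P. Hui, and S. R. Kulkarni, "An upper bound on the convergence time for quantized consensus," arXiv:1208.0788, 2012. See also arXiv:1409.6828.

[5] S. R. Etesami and T. Başar, "Convergence time for unbiased quantized consensus over static and dynamic networks," arXiv:1403.4109, 2014.

[6] T. Başar, S. R. Etesami, and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," arXiv:1504.01438, 2015.

[7] B. Ghosh, F. T. Leighton, B. M. Maggs, S. Muthukrishnan, C. G. Plaxton, R. Rajaraman, A. W. Richa, R. E. Tarjan, and D. Zuckerman, "Tight analyses of two local load balancing algorithms," *SIAM J. Comput.*, vol. 29, pp. 29–64, 1999.

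[8] P. Berenbrink, C. Cooper, T. Götte, L. Hintze, and T. Radzik, "Discrete incremental voting: New bounds for general graphs and expanders," arXiv:2606.06381, 2026.

[9] T. Sauerwald and H. Sun, "Tight bounds for randomized load balancing on arbitrary network topologies," arXiv:1201.2715, 2012.

[10] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling, and T. Sauerwald, "(Almost) perfect discrete iterative load balancing," arXiv:2510.15473, 2025.

[11] M. Draief and M. Vojnović, "Convergence speed of binary interval consensus," *Proc. IEEE INFOCOM*, 2010.

[12] J. Rybicki, J. Solnerzik, O. Stietel, and R. Vacus, "Space-efficient population protocols for exact majority on general graphs," arXiv:2508.11384, 2025.

[13] G. J. Minty, "Monotone networks," *Proc. Roy. Soc. London A*, vol. 257, pp. 194–212, 1960.

[14] O. E. Livne, "NLF: A resistor-network framework and linear-time solver for convex network-flow equilibria," arXiv:2607.02041, 2026.

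[15] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[16] T. Funaki and H. Spohn, "Motion by mean curvature from the Ginzburg–Landau ∇φ interface model," *Comm. Math. Phys.*, vol. 185, pp. 1–36, 1997.

[17] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, pp. 333–340, 1949.

[18] OpenAI, "Constant-factor hardness of uniform sparsest cut," preprint, github.com/openai/math, 2026.
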